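# Distribution-Free Ordinal Optimisation at a Given Noise-to-Signal Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the offline multiple noisy secretary problem, one keeps the $m$ best-looking of $n$ candidates, and succeeds if one of them lies in the best fraction $\alpha$ of the population. The Gaussian model with correlation $\rho$ is that of a Brownian motion read at times $\rho^2$ and $1$. We ask what can be guaranteed when the Brownian motion is replaced by an unknown Lévy process, with no assumption on moments or tails. In the worst case, the expected negative log-percentile of the best selected candidate is exactly $\rho^2H_n+(1-\rho^2)H_m$, where $H_n$ is the harmonic number. One sample size gives success probability $1-\delta$ for every process if and only if $[(1-\alpha)(1-\rho^2)]^m<\delta$. Unless blind picking already suffices, the least such size is asymptotic to $m[\log(1/\delta)/(m\alpha)]^{1/\rho^2}$ as $m\to\infty$. We obtain corresponding results for truncated simulations, and find all possible limit laws for the log-percentile of the winner.

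**Keywords:** Ordinal optimisation · Secretary problem · Copulas · Lévy processes

## 1 Introduction

Ordinal optimisation [1] approaches a hard design problem by sampling many candidates, ranking them with a crude simulation, and keeping a short list. This is the *horse-race* rule. The aim is only that the list contain a good candidate, since under noise the chance of finding the very best may vanish as the sample grows [2].

Chin, Rowe, Shames, Manzie and Nešić [3] formalised this as the *offline multiple noisy secretary problem*. They posed the *inversion* problem: does some sample size achieve a prescribed success probability, and if so, which? They solved it for the Gaussian copula, which is determined by a noise-to-signal ratio. Their distribution-free lower bound is the success probability of a blind pick, which does not improve with the sample size [3, Proposition 3.3], [4, Proposition 3.1].

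Work on Goodhart's law and best-of-$N$ sampling shows why such a bound is hard to improve. When the noise has a heavier tail than the signal, strong selection can revert to blind picking, however small the variance of the noise [5, 6]. A guarantee must therefore relate the shapes of the two distributions. Those works do so by specifying their tails.

The Gaussian model contains another such relation: its signal and noise are built from the same independent increments, in different amounts. We keep only this feature, and ask **what the noise-to-signal ratio guarantees when the law of the increments is unknown**. We have not found this question in the literature. Its closest relative is the theorem of Dembo, Kagan and Shepp [7], that the maximal correlation between two partial sums of i.i.d. variables with finite variance equals its Gaussian value. That theorem bounds dependence from above, whereas selection needs a bound from below, far into the tail.

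We show that the ratio guarantees a great deal. A Marshall–Olkin copula is least favourable, in an averaged sense, for every sample size and selection size. We determine exactly when the inversion problem has a distribution-free solution, and give asymptotically sharp sample sizes. Provided the short list is long enough, their exponent in $\alpha$ is the Gaussian one.

The main tool is a pointwise version of the chain-rule argument behind the entropy inequalities of Han [8] and Shearer [9]. Pointwise chain rules also appear in min-entropy sampling [10]. We combine ours with the standard conversion of a mean-one variable into a randomised test [11], and this turns it into a copula inequality with no loss of constants.

Section 2 describes the model. Section 3 contains the copula inequalities, Section 4 treats inversion and limit laws, and Section 5 concludes. Extensions and proofs are in the appendices.

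## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $x^{\pm}=\max\{\pm x,0\}$, and $H_n=\sum_{k=1}^n1/k$. We fix a noise-to-signal ratio $\xi^2>0$ and put
$$t=\rho^2=\frac{1}{1+\xi^2}\in(0,1).$$
The variables $\eta_1,\eta_2,\dots$ are i.i.d. Bernoulli$(t)$ and independent of everything else. We also use the constant
$$\kappa=\begin{cases}\min\{t,1-t\}&\text{if }\xi^2\text{ or }1/\xi^2\text{ is an integer},\\ t(1-t)/4&\text{otherwise.}\end{cases}$$
A term that tends to zero in probability is written $o_p(1)$.

### 2.2 Setup

Each of $n$ candidates carries an independent copy of a pair $(Z,X)$ with continuous marginals. Here $Z$ is observed, $X$ is the true quality, and small values are good. The $m\le n$ candidates with the smallest $Z$ are selected, and their true qualities are $X_{\langle1\rangle},\dots,X_{\langle m\rangle}$. As in [3], the success probability is
$$p(n,m,\alpha)=\Pr\Big(\min_{i\le m}F_X(X_{\langle i\rangle})\le\alpha\Big).$$

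Let $\mathcal L$ be the class of real Lévy processes $L$ for which $L_1$ has no atoms. The distribution function $F_s$ of $L_s$ is then continuous for every $s>0$. Indeed, an atom of $L_s$ would give an atom of $L_{ks}$ for all integers $k\geq1$, which is impossible once $ks\ge1$.

**Definition 2.1 (Common-increment models).** Let $L\in\mathcal L$.

- In the *noisy* model N, $(Z,X)=(L_1,L_t)$.
- In the *truncated* model T, $(Z,X)=(L_t,L_1)$.

The worst-case success probabilities $\underline p^{\mathrm N}(n,m,\alpha)$ and $\underline p^{\mathrm T}(n,m,\alpha)$ are the infima of $p(n,m,\alpha)$ over $L\in\mathcal L$.

With the independent noise $Y=L_1-L_t$, these are the two causal representations $Z=X+Y$ and $X=Z+Y$ of [3, Appendix A]. In the first, the score includes irrelevant contributions of the same kind as the relevant ones. In the second, an accumulating cost is simulated for a fraction $t$ of its horizon.

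For Brownian motion, both models have the Gaussian copula with correlation $\rho$. The class also includes gamma, stable and jump-diffusion processes. Whenever variances are finite, $\operatorname{Var}Y/\operatorname{Var}L_t=\xi^2$ and the correlation is $\rho$.

**Problem 2.1 (Distribution-free inversion).** Fix $m$ and $\alpha,\delta\in(0,1)$. Let $n^{\mathrm N}$ be the least $n\ge m$ with $\underline p^{\mathrm N}(n,m,\alpha)\ge1-\delta$, or infinity if there is none. Define $n^{\mathrm T}$ likewise.

(a) When are these numbers finite?

(b) How large are they?

### 2.3 Dependence Modelling

For a general pair $(Z,X)$, let
$$\beta(u)=\Pr(F_X(X)\le\alpha\mid F_Z(Z)\le u).$$
Let $B$ be the $(m+1)$th smallest of the values $F_Z(Z_i)$, with $B=1$ if $m=n$. Given $B=u$, the selected pairs, taken in random order, are i.i.d. with the law of $(Z,X)$ conditioned on $F_Z(Z)\le u$. This gives the known formula (cf. [12])
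$$1-p(n,m,\alpha)=\mathbb E\big[(1-\beta(B))^m\big].\tag{2.1}$$
For $m<n$ the variable $B$ is Beta$(m+1,n-m)$, and in all cases
$$\mathbb EB=\frac{m+1}{n+1},\qquad \mathbb E\frac1B=\frac nm,\qquad \mathbb E\log\frac1B=H_n-H_m.\tag{2.2}$$

Write $\mathcal C^L(u,v)=\Pr(F_1(L_1)\le u,\ F_t(L_t)\le v)$. Then $\beta(u)=\mathcal C^L(u,\alpha)/u$ in model N, and $\beta(u)=\mathcal C^L(\alpha,u)/u$ in model T.

The extreme cases will be a Marshall–Olkin copula [13] and its survival copula:
$$\mathcal M(u,v)=\min\{u,\,vu^{1-t}\},\qquad \widehat{\mathcal M}(u,v)=u+v-1+\mathcal M(1-u,1-v).$$
Since $(1-u)^{1-t}<1-(1-t)u$ for $u\in(0,1]$, we have
$$\widehat{\mathcal M}(u,v)\le u\,[t+(1-t)v],\quad\text{strictly if }u>0\text{ and }v<1.\tag{2.3}$$

**Lemma 2.1 (Limiting copulas).** Both $\mathcal M$ and $\widehat{\mathcal M}$ are pointwise limits of copulas $\mathcal C^L$ with $L\in\mathcal L$.

They describe scores determined by the single worst increment and by the single best increment, respectively.

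## 3 Properties of Worst-Case Success Probability

We begin with two inequalities that hold for every increment law.

**Theorem 3.1 (Universal copula bounds).** Let $L\in\mathcal L$ and $u,v\in(0,1]$.

(a) We have
$$\mathcal C^L(u,v)\ge\min\{\kappa u,\ vu^{1-t}\}.\tag{3.1}$$

(b) We have
$$\int_0^v\mathcal C^L(u,w)\frac{\mathrm dw}{w}\ge\int_0^v\mathcal M(u,w)\frac{\mathrm dw}{w}.$$

(c) No constant larger than $\min\{t,1-t\}$ can replace $\kappa$ in (a).

Together with Lemma 2.1, part (a) gives the exact value
$$\inf_{L\in\mathcal L}\mathcal C^L(u,v)=vu^{1-t}\qquad\text{whenever }v\le\kappa u^t.$$
The constant $\kappa$ is optimal if $\xi^2$ or $1/\xi^2$ is an integer, and is always within a factor $8$ of optimal.

Part (b) passes to the success probability with no restriction on $n$, $m$ or $t$. Let $p^{\mathcal C}$ denote the success probability when $(Z,X)$ has copula $\mathcal C$.

**Theorem 3.2 (Least favourable copula).** For all $1\le m\le n$ and $a\in(0,1]$,
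$$\inf_{L\in\mathcal L}\int_0^ap^{\mathcal C^L}(n,m,\alpha)\frac{\mathrm d\alpha}{\alpha}=\int_0^ap^{\mathcal M}(n,m,\alpha)\frac{\mathrm d\alpha}{\alpha}.$$
In particular, in model N,
$$\inf_{L\in\mathcal L}\mathbb E\Big[-\log\min_{i\le m}F_X(X_{\langle i\rangle})\Big]=\rho^2H_n+(1-\rho^2)H_m.\tag{3.2}$$

The expectation in (3.2) equals $H_m$ for a blind pick and $H_n$ for noiseless observations. These are also the values obtained by integrating the two general bounds in [3, Proposition 3.3]. Thus **the horse race always recovers at least the fraction $\rho^2$ of the gap between blind and perfect selection**, and no larger fraction can be guaranteed.

## 4 Distribution-Free Inversion

Throughout this section, put
$$q=1-\delta^{1/m}.$$
This is the chance of being good that each of $m$ independent candidates needs for overall success probability $1-\delta$. Blind picking suffices when $\alpha\ge q$.

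### 4.1 Existence of a Sample Size

The next result answers Problem 2.1(a).

**Theorem 4.1 (Limiting worst-case success probability).** For all $m$ and $\alpha\in(0,1)$,
$$\lim_{n\to\infty}\underline p^{\mathrm N}(n,m,\alpha)=1-[(1-\alpha)(1-t)]^m,\qquad \lim_{n\to\infty}\underline p^{\mathrm T}(n,m,\alpha)=1-(1-\alpha^{1-t})^m.$$
Each sequence stays strictly below its limit. Consequently,
$$n^{\mathrm N}<\infty\iff q<t+(1-t)\alpha,\qquad n^{\mathrm T}<\infty\iff q<\alpha^{1-t}.$$

The two causal representations, which coincide in the Gaussian case, have very different worst cases. For $\xi^2=1$, $\alpha=10^{-4}$ and $\delta=0.05$, the shortest list that admits a guarantee has $5$ members in model N and $299$ in model T.

### 4.2 Analytic Bounds for the Sample Size

We turn to Problem 2.1(b).

**Theorem 4.2 (Distribution-free sample sizes).** Let $0<\varepsilon<\delta<1$ and $0<\alpha\le q$. Put
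$$q'=1-(\delta-\varepsilon)^{1/m},\qquad m'=m+\sqrt{2m\log(1/\varepsilon)}+2\log(1/\varepsilon).$$

(a) If $q'\le\kappa$, then
$$m\Big(\frac q\alpha\Big)^{1/t}\le n^{\mathrm N}\le\Big\lceil m'\Big(\frac{q'}\alpha\Big)^{1/t}\Big\rceil.$$

(b) If $q'\le\alpha^{1-t}$, then
$$\frac mt\Big(\frac q\alpha-1+t\Big)\le n^{\mathrm T}\le\Big\lceil\frac{m'q'}{\kappa\alpha}\Big\rceil.$$

In each case, every $n$ at least as large as the upper bound gives success probability at least $1-\delta$ for all $L\in\mathcal L$.

Fix $\delta$, take $\varepsilon=\delta/m$, and let $m\to\infty$. Then $m'\sim m$ and $q'\sim q\sim\log(1/\delta)/m$. Hence, for every $\rho$ and uniformly over $\alpha\le q$,
$$n^{\mathrm N}\sim m\left(\frac{\log(1/\delta)}{m\alpha}\right)^{1/\rho^2}.\tag{4.1}$$
In model T, suppose that $\xi^2$ is an integer, $m\alpha\to0$ and $m\alpha^{1-t}\to\infty$. Then $n^{\mathrm T}\sim\log(1/\delta)/(\rho^2\alpha)$, which is $1/\rho^2$ times the noiseless sample size.

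Table 1 shows that the bounds in (a) are already close at a moderate selection size.

*Table 1: Bounds on $n^{\mathrm N}$ for $m=20$, $\alpha=0.01$, $\delta=0.05$ and $\varepsilon=0.01$, rounded outwards.*

| $\xi^2$ | $\rho$ | necessary | sufficient |
|---|---|---|---|
| $1/4$ | $0.894$ | $530$ | $1300$ |
| $1/2$ | $0.816$ | $1000$ | $2500$ |
| $1$ | $0.707$ | $3800$ | $9500$ |
| $2$ | $0.577$ | $5.3\times10^4$ | $1.5\times10^5$ |
| $4$ | $0.447$ | $1.0\times10^7$ | $3.2\times10^7$ |

The impossibility statements in Theorems 3.2, 4.1 and 4.2 hold for every rule that selects $m$ candidates from their observed ranks. Those statements are proved using only $\mathcal M$ and $\widehat{\mathcal M}$. Both are concave in each argument, so the horse race is optimal for them and for their transposes [3, Proposition 3.1]. The success probability of any rank rule is continuous in the copula, so Lemma 2.1 applies to it too.

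### 4.3 Limit Laws and Short Lists

Theorem 4.2(a) does not cover lists so short that $q\ge\kappa$. To treat these, we describe all the ways in which the winner can behave in model N. Define $\Theta_n$ by
$$F_X(X_{\langle1\rangle})=n^{-\Theta_n}.$$
In the standardised Gaussian model, $X_{\langle1\rangle}/\sqrt{2\log n}\to-\rho$ in probability, so $\Theta_n\to t$. The exponent $1/t$ in Theorem 4.2(a) is therefore the Gaussian exponent.

Let $\mathcal P_t$ be the weak closure of the set of finite mixtures of laws of $\sum_jc_j\eta_j$, where $c$ ranges over finite probability vectors. Such random weighted averages are familiar from the theory of exchangeable increments [14, 15].

**Theorem 4.3 (Limit laws for the winner).** In model N, let the process $L\in\mathcal L$ depend arbitrarily on $n$. Then the laws of $\Theta_n$ are tight, and all their limit points lie in $\mathcal P_t$. Conversely, every member of $\mathcal P_t$ is the limit for some sequence of processes.

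Informally, selection supplies $\log n$ units of luck. The process may divide them into lumps in any way, and each lump lands in the signal with probability $t$. The worst division for a given target $\theta$ is described by the non-increasing function
$$\Psi(\theta)=\inf_c\Pr\Big(\sum_jc_j\eta_j\ge\theta\Big).$$

**Theorem 4.4 (Polynomial goal softening).** For every fixed $m$ and every continuity point $\theta>0$ of $\Psi$,
$$\lim_{n\to\infty}\underline p^{\mathrm N}(n,m,n^{-\theta})=1-(1-\Psi(\theta))^m.$$

Evaluating $\Psi$ is a form of Csóka's extremal problem for weighted Bernoulli sums [16, 17]. A single weight gives $\Psi(\theta)\le t$, and many equal weights give $\Psi(\theta)=0$ for $\theta>t$. We note two consequences.

*Strong noise.* A recent preprint [18, Theorem 1.1], settling a conjecture stated in [19], proves that $\Pr(\sum_jc_j\eta_j\ge t)\ge t$ for every probability vector $c$ when $t\le1/3$. By that result, $\Psi=t$ on $(0,t]$ when $\xi^2\ge2$. The limit in Theorem 4.4 then jumps directly from $0$ to $1-(1-t)^m$ as $\theta$ falls below $t$. None of our theorems relies on [18].

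*Weak noise.* Two equal weights give $\Psi(\theta)\le t^2$ for $\theta>1/2$. Suppose $q>t^2$, and take a continuity point $\theta>1/2$. By monotonicity in $\alpha$, no large $n\le\alpha^{-1/\theta}$ gives the guarantee. Bounded $n$ also fail as $\alpha\to0$, since $p\le n\alpha$. Hence
$$n^{\mathrm N}\ge\alpha^{-2+o(1)}.$$
For $t>1/2$, the exponent of the sample size thus depends on the length of the list: it is $1/t$ when $q<\kappa$, and at least $2$ when $q>t^2$.

## 5 Conclusion

When signal and noise share their increments, the noise-to-signal ratio alone yields guarantees for ordinal optimisation. We found the exact worst-case expected log-percentile, the exact condition for a distribution-free sample size to exist, the sharp asymptotics (4.1), and all limit laws for the winner.

Two questions remain open. We do not know the best constant in (3.1) when neither $\xi^2$ nor $1/\xi^2$ is an integer. For short lists, Theorem 4.4 reduces the sample-size exponent to $\Psi$, which we have not evaluated in general. It would also be useful to treat candidates whose simulations share random numbers.

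## Appendix A: Wider Classes of Additive Noise

The guarantees persist when the noise is less dispersed than the model prescribes. This follows from (2.1) and a single-crossing argument of the kind used by Lehmann [20].

**Proposition A.1 (Less dispersed noise).** Let $V$ and $Y$ be independent, with $V$ atomless, and let $\psi$ be non-decreasing and $1$-Lipschitz. Then the copula of $(V+\psi(Y),V)$ is pointwise at least that of $(V+Y,V)$.

*Proof.* Let $z$ and $z'$ be $u$-quantiles of $V+Y$ and $V+\psi(Y)$, where $0<u<1$. Put
$$f(x)=\Pr(\psi(Y)\le z'-x)-\Pr(Y\le z-x),$$
so that $\mathbb Ef(V)=0$. The function $x\mapsto x+\psi(z-x)$ is non-decreasing. Where it is at most $z'$ we have $f\ge0$, and elsewhere $f\le0$. Hence $\mathbb E[f(V);V\le x]\ge0$ for every $x$, which is the claim. ∎

Infinite divisibility can also be dropped when $\min\{t,1-t\}=1/d$ for an integer $d$. In that case the proof of Theorem 3.1(a) and (b) uses only $d$ i.i.d. atomless increments. For example, the lower bound in (3.2) and the sufficient sample size in Theorem 4.2(a) hold with $t=1/2$ for **every** atomless $X$, whenever $Z=X+\psi(X')$ with $X'$ an independent copy of $X$ and $\psi$ as above.

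## Appendix B: Proofs of Main Results

For $s\in(0,1]$, write
$$\gamma_s(u,v)=\Pr(F_s(L_s)\le v\mid F_1(L_1)\le u),$$
and put $\gamma_0(u,v)=v$. Then $\gamma_t(u,v)=\mathcal C^L(u,v)/u$ and $\gamma_s(u,v)\le v/u$.

As $s\to t$, we have $L_s\to L_t$ in probability, and $F_s\to F_t$ uniformly by Pólya's theorem. So $F_s(L_s)$ converges in probability to the uniform variable $F_t(L_t)$, and $s\mapsto\gamma_s(u,v)$ is continuous at $t$.

### B.1 Proof of Lemma 2.1

We use the small-index limit of stable laws [21]. Let $L$ be the subordinator with $\mathbb Ee^{-rL_s}=\exp(-sr^a)$, where $0<a<1$. For $x>0$,
$$\mathbb E\exp\big(-(L_s^a/x)^{1/a}\big)=e^{-s/x}.$$
As $a\to0$, the function $y\mapsto\exp(-(y/x)^{1/a})$ tends to the indicator of $\{y<x\}$, uniformly outside any neighbourhood of $x$. Hence $\Pr(L_s^a\le x)\to e^{-s/x}$.

With $Y=L_1-L_t$, we have
$$\max\{L_t^a,Y^a\}\le L_1^a\le2^a\max\{L_t^a,Y^a\}.$$
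So $(L_1^a,L_t^a)$ converges in law to $(\max\{V,V'\},V)$, where $V$ and $V'$ are independent with distribution functions $e^{-t/x}$ and $e^{-(1-t)/x}$. This limit has continuous marginals and copula $\min\{u^t,v\}u^{1-t}=\mathcal M(u,v)$. Therefore $\mathcal C^L\to\mathcal M$, and $\mathcal C^{-L}\to\widehat{\mathcal M}$. ∎

### B.2 Proof of Theorem 3.1

Three lemmas are needed. In the first two, $\Delta_1,\dots,\Delta_d$ are independent real variables and $S\subseteq\{1,\dots,d\}$ is non-empty. The events
$$D=\Big\{\sum_{i=1}^d\Delta_i\le z\Big\},\qquad A=\Big\{\sum_{i\in S}\Delta_i\le x\Big\}$$
have probabilities $u>0$ and $v$, where $z$ and $x$ may equal $+\infty$. Let $\mathcal F$ be the $\sigma$-field generated by $(\Delta_i)_{i\notin S}$.

**Lemma B.1.** We have $\Pr(A\cap D)=\mathbb E\min\{v,\Pr(D\mid\mathcal F)\}$. If $G\ge0$ and $\mathbb E[G\mid\mathcal F]\le1$, then
$$\Pr(A\mid D)\ge\mathbb E[\min\{1,vG\}\mid D].$$

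*Proof.* Given $\mathcal F$, the events $A$ and $D$ are sublevel sets of the same sum, so they are nested. Also, $A$ is independent of $\mathcal F$. This gives the identity. The conditional expectation of $\mathbb I_D\min\{1,vG\}$ is at most $v$ and at most $\Pr(D\mid\mathcal F)$, which gives the inequality. ∎

**Lemma B.2.** There are non-negative functions $h_i=h_i(\Delta_1,\dots,\Delta_i)$, depending on neither $S$ nor $v$, with the following properties. Each $h_i$ integrates to one over $\Delta_i$, and $h_1\cdots h_d=1/u$ almost surely on $D$. With $\lambda_i=\log h_i$,
$$\Pr(A\mid D)\ge\mathbb E\Big[\min\Big\{1,\ v\exp\sum_{i\in S}\lambda_i\Big\}\ \Big|\ D\Big].\tag{B.1}$$

*Proof.* Define
$$g_i(x_1,\dots,x_i)=\Pr(x_1+\dots+x_i+\Delta_{i+1}+\dots+\Delta_d\le z).$$
Then $g_0=u$ and $g_d=\mathbb I_D$, and integrating $g_i$ over $\Delta_i$ gives $g_{i-1}$. Set $h_i=g_i/g_{i-1}$ where $g_{i-1}>0$, and $h_i=1$ elsewhere. Since $\Pr(D\cap\{g_i=0\})=0$, the product telescopes to $1/u$ almost surely on $D$.

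Let $G=\prod_{i\in S}h_i$. Fix the variables outside $S$, and integrate out those in $S$ in decreasing order of index. At each step, only one remaining factor involves the current variable, and it integrates to one. So $\mathbb E[G\mid\mathcal F]=1$, and Lemma B.1 gives (B.1). ∎

The third lemma is an application of the fourth moment method [22].

**Lemma B.3.** Let $R=\sum_{i=1}^d\lambda_i(\eta_i-t)$, with fixed real weights $\lambda_i$. For every $a>0$,
$$\mathbb E\min\{1,ae^R\}\ge\min\{a,\ t(1-t)/4\}.$$

*Proof.* We may assume that some weight is non-zero. Put $\tau=t(1-t)$ and $K=1/\tau-1\ge3$. Then
$$\mathbb ER^4=\tau(1-3\tau)\sum_i\lambda_i^4+3\tau^2\sum_{i\ne j}\lambda_i^2\lambda_j^2\le K(\mathbb ER^2)^2.$$
Let $\nu=\mathbb ER^+=\mathbb ER^-$ and $b=4K$. Hölder's inequality $(\mathbb ER^2)^3\le(\mathbb E|R|)^2\,\mathbb ER^4$ gives $\mathbb ER^2\le b\nu^2$.

For $x\ge0$ and $r\in[0,1]$,
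$$\min\{b,e^x-1\}\ge\min\{b,rx\}\ge rx-\frac{r^2x^2}{4b}.$$
Choosing $r=\min\{1,2/\nu\}$, we obtain
$$\mathbb E\min\{b,e^{R^+}-1\}\ge1-(1-r\nu/2)^2\ge1-e^{-\nu}\ge1-\mathbb Ee^{-R^-},$$
where the last step is Jensen's inequality. Now
$$\min\{1+b,e^R\}=\min\{b,e^{R^+}-1\}+e^{-R^-},$$
so $\mathbb E\min\{1+b,e^R\}\ge1$. As $1+b\le4/\tau$, the claim follows for $a\le\tau/4$. It follows for larger $a$ by monotonicity. ∎

We now prove the theorem. Take $\Delta_i=L_{i/d}-L_{(i-1)/d}$. These are i.i.d., so the left side of (B.1) equals $\gamma_{|S|/d}(u,v)$. With this reading, (B.1) also holds for empty $S$.

*Part (a), when $\min\{t,1-t\}=1/d$ for an integer $d$.* Let $S_1,\dots,S_d$ be the singletons if $t=1/d$, and their complements otherwise. Put $a_j=v\exp\sum_{i\in S_j}\lambda_i$. On $D$, these numbers have geometric mean $vu^{-t}$. By the arithmetic–geometric mean inequality,
$$\frac1d\sum_j\min\{1,a_j\}\ge\min\Big\{\frac1d,\ \frac1d\sum_ja_j\Big\}\ge\min\{\kappa,vu^{-t}\}.$$
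Averaging (B.1) over $j$ proves (3.1).

*Part (a), for other $t$.* Take any $d$, and let $S=\{i:\eta_i=1\}$. On $D$,
$$\sum_{i\in S}\lambda_i=t\log(1/u)+\sum_i\lambda_i(\eta_i-t).\tag{B.2}$$
Average (B.1) over $S$, and apply Lemma B.3 conditionally on the increments. This gives $\mathbb E\gamma_{|S|/d}(u,v)\ge\min\{\kappa,vu^{-t}\}$. As $d\to\infty$, we have $|S|/d\to t$ in probability, so the left side tends to $\gamma_t(u,v)$.

*Part (b).* Let $\varphi(x)=\int_0^v\min\{1,we^x\}\,\mathrm dw/w$. Its derivative is $\min\{1,ve^x\}$, so it is convex. Choose $S$ at random as in the relevant case above. Given the increments, $\sum_{i\in S}\lambda_i$ has mean $t\log(1/u)$ on $D$. By (B.1) and Jensen's inequality,
$$\int_0^v\mathbb E\gamma_{|S|/d}(u,w)\frac{\mathrm dw}w\ge\varphi(t\log(1/u))=\frac1u\int_0^v\mathcal M(u,w)\frac{\mathrm dw}w.$$
In the first case $|S|/d=t$, and we are done. In the second, let $d\to\infty$, using the domination $\gamma_s(u,w)/w\le1/u$.

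*Part (c).* If (3.1) held with a constant $\kappa'$, then $\gamma_t(u,u^t)\ge\min\{\kappa',1\}$ for all $L$ and $u$. Lemma 2.1 and (2.3), with $u\to0$, force $\kappa'\le t$.

Next let $L=\Pi+\varepsilon W$, where $\Pi$ is a Poisson process of rate $\Lambda$ and $W$ is an independent Brownian motion. On $\{\Pi_s=k\}$, as $\varepsilon\to0$,
$$F_s(L_s)\to\Pr(\Pi_s<k)+\Pr(\Pi_s=k)U_s,$$
where $U_s$ is the uniform variable obtained by applying the distribution function of $W_s$ to $W_s$. Take $u=\Pr(\Pi_1\le1)=(1+\Lambda)e^{-\Lambda}$. In the limit, the conditioning event in $\gamma_t$ is $\{\Pi_1\le1\}$. Splitting according to whether $\Pi_t$ is $0$ or $1$ gives
$$\limsup_{\varepsilon\to0}\gamma_t(u,u^t)\le\Pr(\Pi_t=0\mid\Pi_1\le1)+\frac{u^t}{\Pr(\Pi_t=1)}=\frac{1+(1-t)\Lambda}{1+\Lambda}+\frac{(1+\Lambda)^t}{t\Lambda}.$$
Letting $\Lambda\to\infty$ forces $\kappa'\le1-t$. ∎

### B.3 Proof of Theorem 3.2

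Condition on $B=u$. In random order, the values $-\log F_X(X_{\langle i\rangle})$ are i.i.d. variables $T_1,\dots,T_m$ with
$$\Pr(T_i\ge y)=\mathcal C^L(u,e^{-y})/u,\qquad y\ge0.$$
Under $\mathcal M$, the corresponding variables are $T_i'=t\log(1/u)+E_i$, with $E_i$ independent standard exponentials.

Theorem 3.1(b) states that $\mathbb E\max\{T_i,y\}\ge\mathbb E\max\{T_i',y\}$ for all $y\ge0$. Take all these variables independent, and replace $T_i$ by $T_i'$ one index at a time, conditioning on the others. This gives
$$\mathbb E\big(\max_iT_i-y\big)^+\ge\mathbb E\big(\max_iT_i'-y\big)^+.$$
Set $y=\log(1/a)$ and average over $B$. The two sides become the integrals of $p^{\mathcal C^L}$ and $p^{\mathcal M}$ in the theorem.

Equality for the infimum follows from Lemma 2.1, (2.1) and dominated convergence, since $p\le n\alpha$. For $a=1$, the value is
$$t\,\mathbb E\log(1/B)+\mathbb E\max_iE_i=t(H_n-H_m)+H_m.\qquad∎$$

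### B.4 Proof of Theorem 4.1

*Upper bounds.* Use Lemma 2.1 and (2.1). In model N, the copula $\widehat{\mathcal M}$ gives $\beta(u)<t+(1-t)\alpha$ for all $u\in(0,1]$, by (2.3). In model T, the copula $\mathcal M$ gives $\beta(u)=\min\{\alpha/u,\alpha^{1-t}\}$, and $\Pr(B>\alpha^t)>0$. So both worst-case probabilities are strictly below the stated limits.

*Lower bounds.* Since $B\to0$ in probability, it suffices to bound $\beta(u)$ as $u\to0$, uniformly in $L$. In model T, (3.1) gives $\beta(u)\ge\alpha^{1-t}$ for $u\le\kappa\alpha^t$, as required.

For model N, fix positive integers $k,d$ with $k/d<t$. Put $v=ku^{1/d}$, with $u$ small enough that $v<\alpha$. Use the increments of $L$ over $d$ equal intervals. For $|S|=k$, the variable $G=k^{-1}\sum_{i\in S}h_i$ satisfies the hypothesis of Lemma B.1. On $D$, some $h_i$ is at least $u^{-1/d}$, and $vG\ge1$ whenever $S$ contains that index. Averaging over all $S$ of size $k$ gives
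$$\gamma_{k/d}(u,v)\ge k/d.$$

Next apply Lemma B.1 to the three increments $L_{k/d}$, $L_t-L_{k/d}$ and $L_1-L_t$, with
$$S=\{1,2\},\qquad G=v^{-1}\,\mathbb I\{F_{k/d}(L_{k/d})\le v\}.$$
This gives $\gamma_t(u,v)\ge\gamma_{k/d}(u,v)\ge k/d$.

By the identity in Lemma B.1, $\gamma_t(u,\cdot)$ is concave. As $\gamma_t(u,1)=1$, it follows that
$$1-\gamma_t(u,\alpha)\le\frac{1-\alpha}{1-ku^{1/d}}\Big(1-\frac kd\Big).$$
The right side does not involve $L$. Let $u\to0$, and then $k/d\to t$. ∎

### B.5 Proof of Theorem 4.2

*Sufficiency.* Put $u_0=(\alpha/q')^{1/t}$ in case (a), and $u_0=\kappa\alpha/q'$ in case (b). In both cases $u_0<1$, and (3.1) with the hypothesis on $q'$ gives $\beta(u)\ge q'$ for all $u\le u_0$.

If $nu_0\ge m'$, the Chernoff bound gives
$$\Pr(B>u_0)=\Pr(\operatorname{Bin}(n,u_0)\le m)\le\exp\Big(-\frac{(m'-m)^2}{2m'}\Big)\le\varepsilon.$$
By (2.1), $1-p\le\varepsilon+(1-q')^m=\delta$.

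*Necessity.* Suppose that $p\ge1-\delta$ for every $L$. By (2.1) and Jensen's inequality, $\mathbb E\beta(B)\ge q$ for every $L$, and hence also for the limits in Lemma 2.1.

In case (a), the copula $\mathcal M$, Jensen's inequality and (2.2) give
$$q\le\alpha\,\mathbb EB^{-t}\le\alpha(n/m)^t.$$
In case (b), the copula $\widehat{\mathcal M}$ and (2.3) give
$$q\le\alpha\,\mathbb E[t/B+1-t]=\alpha(tn/m+1-t).$$
Solving each inequality for $n$ completes the proof. ∎

### B.6 Proofs of Theorems 4.3 and 4.4

Here $L$ may depend on $n$. For an interval $I=(s,s']$, put
$$e_n(I)=-\frac{\log F_{s'-s}(L_{s'}-L_s)}{\log n}\ge0,$$
and put $e_n(\varnothing)=0$.

Let $I_1,\dots,I_d$ be a fixed partition of $(0,1]$ into such intervals. Independence gives $F_1(\sum_jx_j)\ge\prod_jF_{|I_j|}(x_j)$. Also, the variables $e_n(I_j)\log n$ are independent standard exponentials. Hence, for every $\varepsilon>0$,
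$$\sum_je_n(I_j)\ge e_n((0,1]),\qquad \Pr\Big(\sum_je_n(I_j)>1+\varepsilon\Big)\le n^{-1-\varepsilon+o(1)}.\tag{B.3}$$

**Lemma B.4.** Let $Q_n$ be a probability measure whose density with respect to the law of $L$ is a function of $L_1$ bounded by $n^{1+o(1)}$. Suppose that $e_n((0,1])\to1$ in $Q_n$-probability. Then the laws of $e_n((0,t])$ under $Q_n$ are tight, and their limit points lie in $\mathcal P_t$.

*Proof.* By (B.3), every fixed partition satisfies $\sum_je_n(I_j)=1+o_p(1)$ under $Q_n$. This gives tightness.

Now take $I_j=((j-1)/d,j/d]$ and $k=\lfloor td\rfloor$. Compare the partition $\{(0,t],(t,1]\}$ with the two partitions obtained by cutting one of its parts at the multiples of $1/d$. Since $e_n\ge0$,
$$e_n((0,t])\ge\sum_{j\le k}e_n(I_j)+o_p(1),\qquad e_n((t,1])\ge\sum_{j\ge k+2}e_n(I_j)+o_p(1).$$

Let $\mu$ be a limit point. Along a further subsequence, the vector $(e_n((0,t]),e_n(I_1),\dots,e_n(I_d))$ converges in law to some $(\Theta,c_1,\dots,c_d)$ with $\Theta\sim\mu$. Here $c$ is a random probability vector. It is exchangeable, because the density of $Q_n$ depends only on $L_1$. The two inequalities above give
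$$0\le\Theta-\sum_{j\le k}c_j\le c_{k+1}.$$

Let $K\sim\operatorname{Bin}(d,t)$ be independent of this vector. By exchangeability, $\sum_{j\le K}c_j$ has the law of $\sum_jc_j\eta_j$, which lies in $\mathcal P_t$. Moreover,
$$\mathbb E\Big|\Theta-\sum_{j\le K}c_j\Big|\le\frac{1+\mathbb E|K-k|}{d}.$$
The right side tends to zero as $d\to\infty$. Since $\mathcal P_t$ is closed, $\mu\in\mathcal P_t$. ∎

**Lemma B.5.** Fix $m$ and $\mu\in\mathcal P_t$. There is a sequence of processes in $\mathcal L$ for which, in model N, the values $e_n((0,t])$ of the $m$ selected candidates converge in law to $\mu^{\otimes m}$.

*Proof.* By a diagonal argument, it suffices to treat a dense set of laws. We may therefore take
$$\mu=\sum_{l=1}^r\pi_l\operatorname{Law}\Big(\sum_{j=1}^dc_{lj}\eta_j\Big).$$
Here $d\ge2$, all $\pi_l$ and $c_{lj}$ are positive, and $\sum_jc_{lj}=1$ for each $l$. We may also assume that the numbers $c_{lj}$ with $j<d$, together with $1$, are linearly independent over $\mathbb Q$.

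Let $\Pi^{lj}$ be independent Poisson processes of rates
$$\nu_{lj}=(\pi_l\log n)^{1/d}\,n^{-c_{lj}},$$
and let $W$ be an independent Brownian motion. Put
$$J=\sum_{l,j}c_{lj}\Pi^{lj},\qquad L=W/n-J.$$

By rational independence, $J_1=1$ holds exactly when, for a single $l$, each of $\Pi^{l1},\dots,\Pi^{ld}$ jumps once in $(0,1]$ and no other process jumps. For a given $l$, this has probability $\exp(-\sum_{l',j}\nu_{l'j})\,\pi_l(\log n)/n$. The jump times are then independent and uniform. Hence $\Pr(J_1=1)\sim(\log n)/n$, and the law of $J_t$ given $J_1=1$ is $\mu$.

Fix $\varepsilon\in(0,1)$. Uniformly in $s\le1$,
$$\log\mathbb En^{(1-\varepsilon)J_s}\le\sum_{l,j}\nu_{lj}n^{(1-\varepsilon)c_{lj}}\to0,\qquad \mathbb En^{-(1-\varepsilon)W_s/n}\to1.$$
By Markov's inequality, for large $n$, all real $x$ and all $s\in(0,1]$,
$$\Pr(J_1\ge x)\le2n^{-(1-\varepsilon)x},\qquad F_s(-x)\le2n^{-(1-\varepsilon)x}.\tag{B.4}$$

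The possible values of $J_1$ form a locally finite set that does not depend on $n$. So for some $\zeta>0$, every value other than $1$ is at distance at least $\zeta$ from $1$. Taking $\varepsilon$ small in (B.4) gives $n\Pr(J_1>1)\to0$. Thus, with probability tending to one:

- no candidate has $J_1>1$;
- at least $m$ candidates have $J_1=1$;
- every candidate has $|W_1|/n<\zeta/2$.

On this event, all selected candidates have $J_1=1$. Both the event and the selection are determined by the values $(J_1,W_1)$ of the candidates. Conditionally on those values, and on this event, the selected values of $J_t$ are therefore i.i.d. with law $\mu$.

It remains to compare $J_t$ with $e_n((0,t])$. The terms $W_t/n$ and $W_1/n$ are $o_p(1)$ uniformly over the $n$ candidates. So for each selected candidate and every $\varepsilon$, (B.4) gives
$$e_n((0,t])\ge(1-\varepsilon)J_t+o_p(1),\qquad e_n((t,1])\ge(1-\varepsilon)(1-J_t)+o_p(1).$$
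By (B.3) and a union bound over the candidates, the two left sides sum to at most $1+o_p(1)$. Hence $e_n((0,t])=J_t+o_p(1)$. ∎

*Proof of Theorem 4.3.* The path of the winner has density $n(1-F_1(L_1))^{n-1}\le n$ with respect to the law of $L$. Its value of $F_1(L_1)$ is the minimum of $n$ independent uniforms, so $e_n((0,1])\to1$ in probability. Lemma B.4 gives the first assertion, and Lemma B.5 gives the converse. ∎

*Proof of Theorem 4.4.* Apply Lemma B.5 to the law of $\sum_jc_j\eta_j$. By the portmanteau theorem,
$$\limsup_{n\to\infty}\underline p^{\mathrm N}(n,m,n^{-\theta})\le1-\Big(1-\Pr\Big(\sum_jc_j\eta_j\ge\theta\Big)\Big)^m.$$
Taking the infimum over $c$ gives the upper bound.

For the lower bound, the portmanteau theorem shows that every $\mu\in\mathcal P_t$ satisfies $\mu([\theta',\infty))\ge\Psi(\theta')$ for all $\theta'$. Letting $\theta'\downarrow\theta$ gives $\mu((\theta,\infty))\ge\Psi(\theta)$.

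Let $\mathcal U_n=[1/(n\log n),(\log n)/n]$. Take any sequence of processes and any $u_n\in\mathcal U_n$. Lemma B.4 applies to the law $Q_n$ of $L$ conditioned on $F_1(L_1)\le u_n$, and yields
$$\liminf_{n\to\infty}\gamma_t(u_n,n^{-\theta})=\liminf_{n\to\infty}Q_n\big(e_n((0,t])\ge\theta\big)\ge\Psi(\theta).$$
As the sequences were arbitrary, this bound is uniform over $L\in\mathcal L$ and $u\in\mathcal U_n$. By (2.2) and Markov's inequality, $\Pr(B\in\mathcal U_n)\to1$. Formula (2.1) now gives the lower bound. ∎
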